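\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newcommand{\R}{\mathbb R}
\newcommand{\dE}{\mathbb E}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\cp}{C_P}
\newcommand{\cf}{C_{\mathrm{free}}}
\newcommand{\tv}{d_{TV}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Asymptotically exact spectral gaps for exchangeable\\ and unitarily invariant log-concave measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $n$ exchangeable spins in $\R^d$ with a log-concave joint law, and assume that their sum is fixed or that the law is invariant under sign changes. We show that, for fixed $d$, the Poincar\'e constant of the system equals that of a single spin up to a factor $1+O(\log\log n/\log n)$, whatever the interaction. It follows that the optimal Kannan--Lov\'asz--Simonovits constant for measures with the symmetries of the simplex tends to $4$. We also obtain the asymptotic spectral gap of conservative spin systems with a convex potential, uniformly in the mean spin. For isotropic unitarily invariant log-concave measures on square or traceless self-adjoint matrices, the Poincar\'e constant converges to the free Poincar\'e constant of the limiting spectral law, whenever this law exists.
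\end{abstract}

\section{Introduction}

The spectral gap of a probability measure governs both its concentration properties and the speed at which the associated diffusion reaches equilibrium. For a probability measure $\mu$ on a Euclidean space $E$, the inverse of the gap is the Poincar\'e constant $\cp(\mu)$, the least number such that
$$\var_\mu(f)\le \cp(\mu)\int|\nabla f|^2\,d\mu$$
for all locally Lipschitz $f\in L^2(\mu)$. We also write $\cp(X)$ when $X$ has law $\mu$. Kannan, Lov\'asz and Simonovits \cite{KLS} conjectured that for log-concave $\mu$ this constant is within a universal factor of $\|\cov\mu\|_{op}$. Klartag \cite{K3} proved that
\begin{equation}\label{log}
\cp(\mu)\le C\log(1+\dim E)\,\|\cov\mu\|_{op},
\end{equation}
and the conjecture has recently been settled; see \cite{BKL,BKa} and the references there.

Our starting point is the paper of Barthe and Cordero-Erausquin \cite{BC}. Building on Klartag's treatment of unconditional bodies \cite{K1}, they showed that invariances reduce the spectral gap to that of low-dimensional conditional measures. Their main examples were measures invariant under reflection groups, conservative spin systems and Schatten classes. Later work in these directions includes \cite{BM} on spin systems and \cite{BK,MZ} on symmetric measures. The resulting dimension-free estimates, like the KLS theorem itself, identify the gap at best up to a constant factor. Its asymptotic value is known for product measures and for rotation invariant log-concave measures \cite{BJM}. We compute it for log-concave measures in all three families of examples.

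Let $Y=(Y_1,\dots,Y_n)\in(\R^d)^n$ be exchangeable and log-concave. Assume that $\sum Y_i$ is constant, or that the law of $Y$ is invariant under changing the signs of two spins. Theorem~\ref{th:exch} states that
\begin{equation}\label{main1}
\cp(Y_1)\le \cp(Y)\le\Big(1+C_d\frac{\log\log n}{\log n}\Big)\cp(Y_1).
\end{equation}
So the system has asymptotically the same gap as the product of its marginals. No smoothness, strict convexity or weakness of the interaction is needed. This is reminiscent of Aldous' spectral gap conjecture, proved in \cite{CLR}, by which the interchange process has the gap of one particle.

For $d=1$ we deduce that an isotropic log-concave measure invariant under a finite irreducible reflection group satisfies $\cp\le4+o(1)$ as the dimension grows, and that the regular simplex attains this value in the limit. Without symmetry the bound fails: an example of Bizeul, reported in \cite{MM}, reaches $5$. For a conservative spin system with convex single-site potential, we find that the gap is asymptotic to that of the tilted single-site measure, uniformly in the potential and in the mean spin.

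For matrices, the spectrum takes the place of the marginal. For a compactly supported probability measure $\sigma$ on $\R$, let $\cf(\sigma)$ be the best constant in Voiculescu's free Poincar\'e inequality (see \cite{Da}): for all polynomials $g$,
\begin{equation}\label{free}
\var_\sigma(g)\le\cf(\sigma)\iint g[x,y]^2\,d\sigma(x)\,d\sigma(y),\qquad g[x,y]:=\frac{g(x)-g(y)}{x-y}.
\end{equation}
Let $M_N$ be isotropic, log-concave, unitarily invariant random matrices, either square or traceless self-adjoint, whose normalized spectral laws converge to $\sigma$. Theorem~\ref{th:mat} states that
\begin{equation}\label{main2}
\cp(M_N)\longrightarrow\cf(\sigma).
\end{equation}
This covers the unit balls of the Schatten classes. A free analogue of the KLS bound was recently obtained by Diez \cite{Di}.

Both results rest on one principle, Theorem~\ref{th:red}. It suffices to test the Poincar\'e inequality on equivariant vector fields, and a set of small measure may be ignored at the cost of a factor $1+o(1)$. The first half of this principle comes from the study of eigenfunctions in \cite{K1,BC,BK}. The second half is an asymptotically lossless form of E.~Milman's stability theorem \cite{Mi}, which gives a constant factor (see also \cite{CG}). It lets us work with typical conditional measures instead of the worst ones. The KLS theorem is not used, as \eqref{log} is enough. We do not claim that the rate in \eqref{main1} is optimal, and we obtain no rate in \eqref{main2}.

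\bigskip

Section~\ref{sec:weak} shows how to remove a small error term from a Poincar\'e inequality, and Section~\ref{sec:red} combines this with invariance. Exchangeable measures and reflection groups are treated in Section~\ref{sec:exch}, spin systems in Section~\ref{sec:spin} and matrices in Section~\ref{sec:mat}. The Appendix contains the sharp one-dimensional estimate that we need.

\bigskip

Here is our notation. The letters $c,C$ stand for positive universal constants, and $c_d,C_d$ depend on $d$ only. A measure is isotropic if it is centered with identity covariance. For a map $U:E\to F$ between Euclidean spaces, $\|DU\|$ is the Hilbert--Schmidt norm of its differential, $\|DU\|_\infty$ is the essential supremum of this norm, and $\var_\mu(U)=\int|U-\int U\,d\mu|^2d\mu$. If a group $G$ acts by linear isometries on $E$ and $F$, we call $U$ \emph{equivariant} when $U(gx)=gU(x)$ for all $g\in G$. The action on $F=\R$ is always the trivial one. We set $\tv(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$ and
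$$\omega(\delta)=\frac{\log\log(1/\delta)}{\log(1/\delta)}.$$
The parameter $\delta$ always lies in $(0,\delta_0]$, where $\delta_0$ is a small universal constant.

\section{Generalities on weak Poincar\'e inequalities}\label{sec:weak}

Call $\mu$ \emph{regular} if $d\mu=e^{-\Phi}dx$ with $\Phi:E\to\R$ smooth and convex. Let then $L=\Delta-\nabla\Phi\cdot\nabla$ and $P_t=e^{tL}$, acting on each coordinate of a map. We use the following standard facts \cite{BGL}:
\begin{equation}\label{semi}
\|DP_tU\|^2\le P_t\|DU\|^2,\qquad 2t\,\|DP_tU\|^2\le P_t|U|^2,
\end{equation}
\begin{equation}\label{bochner}
\int(Lu)^2d\mu=\int\|D^2u\|^2d\mu+\int D^2\Phi\,\nabla u\cdot\nabla u\,d\mu .
\end{equation}

Let $G$ be a closed group of linear isometries of $E$ preserving $\mu$, and acting by linear isometries on $F$. Then $P_t$ preserves equivariance. We say that $W_F(\delta)$ holds if every bounded equivariant $U:E\to F$ in $H^1(\mu)$ satisfies
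$$\var_\mu(U)\le\int\|DU\|^2d\mu+\delta\|U\|_\infty^2 .$$
This is a weak Poincar\'e inequality in the sense of \cite{RW}, at a single scale. An error term involving the derivative can be reduced to this form.

\begin{lemma}\label{lem:smooth}
Let $\mu$ be regular and $G$-invariant. If all bounded Lipschitz equivariant maps $U:E\to F$ satisfy
$$\var_\mu(U)\le\int\|DU\|^2d\mu+\delta\big(\|U\|_\infty^2+\|DU\|_\infty^2\big),$$
then $W_F(4\sqrt\delta)$ holds.
\end{lemma}

\begin{proof}
Let $U\in H^1(\mu)$ be bounded and equivariant, and let $t=\sqrt\delta$. Applying the hypothesis to $P_tU$ and using \eqref{semi}, we get
$$\var_\mu(U)\le\var_\mu(P_tU)+2t\int\|DU\|^2d\mu\le(1+2t)\int\|DU\|^2d\mu+2t\|U\|_\infty^2 .$$
Divide by $1+2t$ and use $\var_\mu(U)\le\|U\|_\infty^2$.
\end{proof}

The next statement removes the error term while almost preserving the constant. Its second step follows Klartag's approach \cite{K2} to Milman's theorem. The point is that the exponential rate $2$ produced by a Poincar\'e inequality exactly compensates the factor $4$ in Cheeger's inequality.

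\begin{proposition}\label{prop:self}
Let $\mu$ be regular and $G$-invariant, and assume $W_\R(\delta)$ and $W_F(\delta)$. Then every equivariant $U:E\to F$ in $H^1(\mu)$ satisfies
$$\var_\mu(U)\le\big(1+C\omega(\delta)\big)\int\|DU\|^2d\mu .$$
\end{proposition}

\begin{proof}
Set $\ell=\log(1/\delta)$ and $v=e^{-\ell/2}$.

\emph{Step 1: concentration.} Let $\varphi$ be an invariant $1$-Lipschitz function with median $0$. Put $\psi=\min(\varphi_+,\ell/2)$ and $f=e^{a\psi}$ with $0<a<1$. Since $\delta\|f\|_\infty^2\le1$, we have
$$\var_\mu(f)\le a^2\int f^2d\mu+1 .$$
Take first $a=1/2$. As $f-1$ vanishes on a set of measure at least $1/2$, we get $\|f-1\|_2^2\le2\var_\mu(f)\le\frac12\|f\|_2^2+2$. Hence $\|f\|_2\le9$, that is, $\int e^\psi d\mu\le81$. Next take $a=1-1/\ell$. Then $(1-a^2)\int f^2d\mu\le81^2+1$, so $\int e^{2\psi}d\mu\le C\ell$. The same applies to $-\varphi$, and therefore
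\begin{equation}\label{conc}
\mu(|\varphi|\ge r)\le\ell^2e^{-2r},\qquad0\le r\le\ell/2 .
\end{equation}

\emph{Step 2: small invariant sets.} Let $A$ be an invariant Borel set with $\mu(A)=w\in(0,v]$. We claim that its Minkowski boundary measure satisfies
\begin{equation}\label{small}
\mu^+(A)\ge2\big(1-C\omega(\delta)\big)\mu(A).
\end{equation}
Choose a $1$-Lipschitz function $\varphi$ maximizing $\int(\mathbf 1_A-w)\varphi\,d\mu$. After averaging over $G$ and adding a constant, it is invariant and has median $0$. The needle decomposition \cite[Theorem 1.5]{K2}, which applies to any maximizer, gives $\mu=\int\mu_I\,d\pi(I)$ with $\pi$ a probability measure. Here each $I$ is a possibly unbounded segment on which $\varphi$ is an arclength parameter, and $\mu_I$ is a log-concave probability measure on $I$ with $\mu_I(A)=w$.

Let $J(u)$ be the density of $\mu_I$ at its quantile of order $u$. The function $J$ is concave, and $\mu_I^+(A\cap I)\ge\min\{J(w),J(1-w)\}$; see \cite{Bo}. Let $b_I$ be the larger of the distances from the median of $\mu_I$ to its quantiles of order $v$ and $1-v$. Since $J(u)/u$ is nonincreasing,
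$$b_I\ge\int_v^{1/2}\frac{du}{J(u)}\ge\frac w{J(w)}\log\frac1{2v},$$
and likewise at the other end. Thus $\mu_I^+(A\cap I)\ge w\log(1/2v)/b_I$.

Let $r_1=2\log\ell$ and $r_2=\ell/4+2\log\ell$. If $b_I>r_1+r_2$, then $\mu_I(|\varphi|\ge r_1)\ge1/2$ or $\mu_I(|\varphi|\ge r_2)\ge v$. By \eqref{conc} and Markov's inequality, such needles have $\pi$-measure at most $3/\ell^2$. Fatou's lemma now gives
$$\mu^+(A)\ge\Big(1-\frac3{\ell^2}\Big)\frac{\ell/2-\log2}{\ell/4+4\log\ell}\,w,$$
which is \eqref{small}.

Let $h$ be a bounded invariant Lipschitz function with $\mu(h\ne0)\le v$. The coarea inequality and \eqref{small} give $2(1-C\omega(\delta))\int h^2d\mu\le\int|\nabla h^2|\,d\mu$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{dirichlet}
\int h^2d\mu\le\big(1+C\omega(\delta)\big)\int|\nabla h|^2d\mu .
\end{equation}

\emph{Step 3: truncation.} By density we may take $U$ bounded and Lipschitz. Its mean is fixed by $G$, so we may also assume $\int U\,d\mu=0$ and $\int|U|^2d\mu=1$. Consider the levels $m_j=2^jv^{-1/2}$, $1\le j\le\ell/4$. Pointwise, $\sum_jm_j(|U|-m_j)_+\le2|U|^2$. So for one of these levels $m$, the function $h=(|U|-m)_+$ satisfies $m\int h\,d\mu\le C/\ell$. Moreover $\mu(h\neq0)\le v$ and $\delta m^2\le C/\ell$.

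The map $T=\min(1,m/|U|)\,U$ is equivariant, and almost everywhere
$$|U|^2=|T|^2+h^2+2mh,\qquad|U-T|=h,\qquad\|DT\|^2+|\nabla h|^2\le\|DU\|^2 .$$
In particular $|\int T\,d\mu|\le C/\ell$. Applying $W_F(\delta)$ to $T$ and \eqref{dirichlet} to $h$, we obtain
$$1\le\var_\mu(T)+\int h^2d\mu+\frac C\ell\le\big(1+C\omega(\delta)\big)\int\|DU\|^2d\mu+\frac{C'}\ell .\qedhere$$
\end{proof}

Let $\gamma_s$ be the centered Gaussian measure of covariance $s\,\mathrm{Id}$. If $\mu$ has a log-concave density, the probability measures $\mu_\eta$ proportional to $e^{-\eta|x|^2}(\mu*\gamma_\eta)$ are regular and uniformly log-concave, and they keep the invariances of $\mu$. They converge to $\mu$ in total variation as $\eta\to0$, so $\cp(\mu)\le\liminf\cp(\mu_\eta)$. Note also that for absolutely continuous measures with $\tv(\mu,\nu)\le\delta$,
\begin{equation}\label{transfer}
\var_\mu(U)\le\var_\nu(U)+4\delta\|U\|_\infty^2,\qquad\int\|DU\|^2d\nu\le\int\|DU\|^2d\mu+\delta\|DU\|_\infty^2 .
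\end{equation}
This yields a dimension-free modulus of continuity for the Poincar\'e constant.

\begin{corollary}\label{cor:tv}
Let $\mu,\nu$ be absolutely continuous probability measures on $E$, with $\mu$ log-concave. If $\tv(\mu,\nu)\le\delta$, then $\cp(\mu)\le(1+C\omega(\delta))\,\cp(\nu)$.
\end{corollary}

\begin{proof}
We may assume that $\cp(\nu)=1$ and, doubling $\delta$, that $\mu$ is regular. Take $G$ trivial. By \eqref{transfer} and Lemma~\ref{lem:smooth}, $\mu$ satisfies $W_\R(C\sqrt\delta)$, and Proposition~\ref{prop:self} applies.
\end{proof}

\section{Invariant measures and equivariant fields}\label{sec:red}

We can now state the principle used in the rest of the paper. Its hypothesis concerns equivariant fields only, while its conclusion concerns all functions.

\begin{theorem}\label{th:red}
Let $G$ be a closed group of linear isometries of $E$ with no nonzero fixed vector, and let $\mu$ be a $G$-invariant probability measure with a log-concave density. Let $K>0$ and $\delta\le\delta_0$. Assume that all bounded Lipschitz equivariant fields $U:E\to E$ satisfy
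\begin{equation}\label{hyp}
\int|U|^2d\mu\le K\int\|DU\|^2d\mu+\delta\|U\|_\infty^2 .
\end{equation}
Then $\cp(\mu)\le(1+C\omega(\delta))K$.
\end{theorem}

\begin{proof}
Rescale so that $K=1$. Equivariant fields have mean zero under any invariant measure. By \eqref{transfer} and Lemma~\ref{lem:smooth}, $\mu_\eta$ satisfies $W_E(\delta')$ with $\delta'=C\sqrt\delta$ for all small $\eta$. We may therefore assume that $\mu$ itself is regular, satisfies $W_E(\delta')$, and has $D^2\Phi\ge2\eta\,\mathrm{Id}$.

We first deal with invariant functions. Let $f$ be bounded, Lipschitz and invariant, and set $e(t)=\int|\nabla P_tf|^2d\mu$. The field $\nabla P_tf$ is equivariant and bounded by $\|\nabla f\|_\infty$. By $W_E(\delta')$ and \eqref{bochner},
$$2e(t)\le2\int(LP_tf)^2d\mu+2\delta'\|\nabla f\|_\infty^2=-e'(t)+2\delta'\|\nabla f\|_\infty^2 .$$
Since $2\int_0^Te(t)\,dt=\var_\mu(f)-\var_\mu(P_Tf)$, integration gives
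\begin{equation}\label{invf}
\big(1-e^{-2T/\cp(\mu)}\big)\var_\mu(f)\le\int|\nabla f|^2d\mu+2T\delta'\|\nabla f\|_\infty^2 .
\end{equation}
In fact \eqref{invf} holds with $\cp(\mu)$ replaced by the Poincar\'e constant $C_G\le\cp(\mu)$ for invariant functions, because $P_t$ preserves invariance.

We need to know that $C_G\le C$. Let $\Lambda^2$ be the supremum of the variances of invariant $1$-Lipschitz functions. Then $C_G\le C\Lambda^2$. This is Milman's theorem \cite{Mi} restricted to invariant functions, and the needles of Step~2 above prove it. Indeed, let $A$ be invariant with $\mu(A)=w\le1/2$. We have $\int\var_{\mu_I}(\varphi)\,d\pi\le\Lambda^2$, so at least half of the needles have variance at most $2\Lambda^2$. On these needles $\mu_I^+(A\cap I)\ge cw/\Lambda$. Hence $\mu^+(A)\ge cw/(2\Lambda)$, and Cheeger's argument gives the claim.

Taking $T=C_G$ in \eqref{invf} now gives $C_G\le C(1+\delta'C_G)$. As $C_G$ is finite, $C_G\le C$. Taking $T=\delta'^{-1/2}$, we obtain the hypothesis of Lemma~\ref{lem:smooth} for $F=\R$ with error $C\sqrt{\delta'}$. Thus $W_\R(C\delta^{1/8})$ holds. By Proposition~\ref{prop:self}, every equivariant field in $H^1(\mu)$ satisfies
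\begin{equation}\label{fields}
\int|U|^2d\mu\le\big(1+C\omega(\delta)\big)\int\|DU\|^2d\mu .
\end{equation}

We conclude by the eigenfunction argument of \cite{K1,BC,BK}. The spectrum of $-L$ is discrete \cite[Appendix A]{KP}. Let $u$ be a normalized eigenfunction for $\lambda=1/\cp(\mu)$. If $\int\nabla u\,d\mu=0$, then \eqref{bochner} and the Poincar\'e inequality for $\nabla u$ give $\lambda^2\ge\lambda^2+2\eta\lambda$, which is absurd. Hence $\lambda\int xu\,d\mu=\int\nabla u\,d\mu\ne0$. Project each coordinate of the field $x\mapsto x$ orthogonally onto the eigenspace of $\lambda$. The resulting field $U$ is nonzero and equivariant, and $LU=-\lambda U$. Inserting it in \eqref{fields} finishes the proof.
\end{proof}

\section{Spectral gap of exchangeable log-concave measures}\label{sec:exch}

A vector $Y=(Y_1,\dots,Y_n)\in(\R^d)^n$ is exchangeable if its law is invariant under permutations of the indices. Log-concave laws may be supported on affine subspaces.

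\begin{theorem}\label{th:exch}
Let $n\ge3$ and let $Y\in(\R^d)^n$ be exchangeable and log-concave. Assume one of the following:
\begin{itemize}
\item[(i)] $Y_1+\dots+Y_n$ is almost surely constant;
\item[(ii)] $(-Y_1,-Y_2,Y_3,\dots,Y_n)$ has the same law as $Y$.
\end{itemize}
Then
$$\cp(Y_1)\le\cp(Y)\le\Big(1+C_d\frac{\log\log n}{\log n}\Big)\cp(Y_1).$$
\end{theorem}

Some such assumption is needed. If $Y_i=\xi_0+\xi_i$ with independent standard Gaussian variables, then $\cp(Y)=n+1$ and $\cp(Y_1)=2$.

For the proof, normalize so that $\dE Y_1=0$ and $\|\cov Y_1\|_{op}=1$. The covariance between $Y_1$ and $Y_2$ equals $-\cov(Y_1)/(n-1)$ in case (i) and $0$ in case (ii), so $\|\cov Y\|_{op}\le2$. By \eqref{log} we may assume that $n$ is large in terms of $d$. Put
$$s=1/\log n,\qquad X=Y+\sqrt s\,\Gamma,$$
where $\Gamma$ is an independent standard Gaussian vector in $(\R^d)^n$. Let $\mu=e^{-\Phi}dx$ be the law of $X$ and $\rho=e^{-V}dt$ that of $X_1$. Write $\mu_{x,ij}$ for the law of $(X_i,X_j)$ given $X_l=x_l$ for all $l\ne i,j$. The next lemma says that at a typical point, all these conditional measures are simultaneously close to a product.

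\begin{lemma}\label{lem:fibre}
For $n$ large in terms of $d$, there is a compact set $\Omega$ with $\mu(\Omega)\ge1-n^{-1/4}$ such that
$$\tv(\mu_{x,ij},\rho\otimes\rho)\le n^{-1/(50d)}\qquad\text{for all }x\in\Omega\text{ and }i\ne j.$$
\end{lemma}

\begin{proof}
All terms $o(1)$ depend on $d$ and $n$ only. As for any Gaussian convolution of a log-concave measure, the Hessians of $\Phi$ and $V$ lie between $0$ and $s^{-1}\mathrm{Id}$. Comparing $\nabla\Phi$ at $x$ and at the point obtained by exchanging $x_i$ and $x_l$, we get
\begin{equation}\label{swap}
|\nabla_i\Phi(x)-\nabla_l\Phi(x)|\le|x_i-x_l|/s .
\end{equation}
So the force on a spin is close to the average force on its neighbours. We shall show that this average is nearly deterministic.

The law $\rho$ is centered and log-concave, with covariance between $s\,\mathrm{Id}$ and $2\,\mathrm{Id}$. Hence $e^{-V(t)}\le C_ds^{-d/2}e^{-c_d|t|}$, and $e^{-V(t_0)}\ge c_d$ at a minimum point $t_0$ of $V$. The convex set
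$$S=\{V\le V(t_0)+\tfrac1{20}\log n\}$$
is therefore contained in the centered ball of radius $C_d\log n$. Let $h=n^{-1/(20d)}$. On the $h$-neighbourhood of $S$ we have $|\nabla V|\le n^{o(1)}$, and so $e^{-V}\ge n^{-1/20-o(1)}$.

Choose an $h$-net $\mathcal N\subset S$ with at most $n^{1/20+o(1)}$ points. For $z\in\mathcal N$ set $\chi_z(t)=(1-|t-z|/h)_+$, and define
$$r_l(x)=\nabla_l\Phi(x)-\nabla V(x_l),\qquad A_z(x)=\sum_l\chi_z(x_l),\qquad R_z(x)=\sum_l\chi_z(x_l)\,r_l(x).$$
Then $\dE A_z(X)\ge n^{9/10-o(1)}$. Since $\nabla V(X_l)=\dE[\nabla_l\Phi(X)\,|\,X_l]$, we have $\dE R_z(X)=0$ and
$$\dE|r_l(X)|^2\le\dE|\nabla_l\Phi(X)|^2=\dE\Delta_l\Phi(X)\le d/s .$$
Differentiating, we find $|\nabla A_z|^2\le n/h^2$ and, for each unit vector $\theta\in\R^d$,
$$\dE|\nabla(\theta\cdot R_z)(X)|^2\le\frac{2nd}{sh^2}+\frac{2n}{s^2}.$$
By \eqref{log}, both $A_z$ and $R_z$ have variance at most $n^{11/10+o(1)}$. Let
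$$\Omega=\big\{x:\ \max_l|x_l|\le n^{1/4},\text{ and }A_z(x)\ge n^{7/8},\ |R_z(x)|\le n^{3/4}\text{ for all }z\in\mathcal N\big\}.$$
Chebyshev's inequality and the exponential decay of $\rho$ give $\mu(\Omega^c)\le n^{-7/20+o(1)}\le n^{-1/4}$.

Fix $x\in\Omega$ and $i\ne j$. Let $x'$ be obtained from $x$ by replacing $(x_i,x_j)$ with $(t,t')$, and put $\Psi(t,t')=\Phi(x')$. The density of $\mu_{x,ij}$ is proportional to $e^{-\Psi}$. Suppose that $t,t'\in S$, so that $|x'-x|\le3n^{1/4}$. Pick $z\in\mathcal N$ with $|z-t|\le h$, and consider the weights $w_l=\chi_z(x_l)/A_z(x)$. They sum to $1$, are at most $n^{-7/8}$, and vanish unless $|x_l-t|\le2h$. We have
\begin{align*}
\Big|\nabla_i\Phi(x')-\sum_lw_l\nabla_l\Phi(x')\Big|&\le2h/s+n^{-7/8+o(1)},\\
\Big|\sum_lw_l\big(\nabla_l\Phi(x')-\nabla_l\Phi(x)\big)\Big|&\le\Big(\sum_lw_l^2\Big)^{1/2}\frac{|x'-x|}s\le n^{-3/16+o(1)},\\
\Big|\sum_lw_l\nabla_l\Phi(x)-\nabla V(t)\Big|&\le\frac{|R_z(x)|}{A_z(x)}+\frac{2h}s\le n^{-1/8}+2h/s .
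\end{align*}
The first line follows from \eqref{swap} at $x'$; its last term accounts for $l=j$. Adding up, $|\nabla_t\Psi(t,t')-\nabla V(t)|\le hn^{o(1)}$, and the same holds in the variable $t'$. Hence the oscillation of $\Psi(t,t')-V(t)-V(t')$ on $S^2$ is at most $hn^{o(1)}$.

It remains to bound the mass outside $S^2$. Let $y_0=(t_0,t_0)$. On the boundary of $S^2$ we have $\Psi\ge\Psi(y_0)+\frac1{20}\log n-1$, and by convexity this persists outside $S^2$. Therefore
$$\int_{(S^2)^c}e^{-\Psi}\le2n^{-1/40}\int e^{-(\Psi(y)+\Psi(y_0))/2}\,dy\le2n^{-1/40}\int e^{-\Psi((y+y_0)/2)}\,dy=2^{2d+1}n^{-1/40}\int e^{-\Psi}.$$
The same estimate holds for $\rho\otimes\rho$. So the total variation distance is at most $hn^{o(1)}+C_dn^{-1/40}$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exch}]
The lower bound holds because $y\mapsto y_1$ is $1$-Lipschitz. For the upper bound, write $\varepsilon_n=\log\log n/\log n$. Poincar\'e constants are subadditive under convolution and $\cp(Y_1)\ge1$, so
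$$\cp(\rho\otimes\rho)=\cp(\rho)\le(1+s)\cp(Y_1).$$
By Lemma~\ref{lem:fibre} and Corollary~\ref{cor:tv}, we have $\cp(\mu_{x,ij})\le K:=(1+C_d\varepsilon_n)\cp(Y_1)$ for all $x\in\Omega$ and $i\ne j$. Fix $i\neq j$, and let $T$ be a bounded Lipschitz map with mean zero under every $\mu_{x,ij}$. Integrating over the fibres that meet $\Omega$, we obtain
\begin{equation}\label{fib}
\int_\Omega|T|^2d\mu\le K\int\|DT\|^2d\mu .
\end{equation}

In case (i), let $E=\{\sum x_l=0\}$ and let $G$ be the group of permutations. In case (ii), let $E=(\R^d)^n$ and let $G$ be generated by the permutations and the double sign changes. In both cases $G$ fixes no nonzero vector of $E$. Let $U=(U_1,\dots,U_n):E\to E$ be bounded, Lipschitz and equivariant. We extend it to $(\R^d)^n$ by composing with the orthogonal projection onto $E$.

In case (i), $U_i-U_j$ changes sign under the transposition of $i$ and $j$, which preserves each $\mu_{x,ij}$. So \eqref{fib} applies to it. Since $\sum U_l=0$, we have $\sum_{i<j}|U_i-U_j|^2=n|U|^2$, and the same identity holds for the differentials. In case (ii), $U_i$ changes sign when $x_i$ and $x_j$ both do, so \eqref{fib} applies to $U_i$. In either case, summation gives
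$$\int|U|^2d\mu\le K\int\|DU\|^2d\mu+n^{-1/4}\|U\|_\infty^2 .$$
This is \eqref{hyp} for the projection $\mu_E$ of $\mu$ onto $E$. By Theorem~\ref{th:red}, $\cp(\mu_E)\le(1+C\varepsilon_n)K$. Finally, $\mu_E$ is the convolution of the law of $Y$ with $\gamma_s$ on $E$. By the theorem of Klartag and Putterman \cite[Theorem 1.1]{KP}, such a convolution does not decrease the Poincar\'e constant of a log-concave measure. Thus $\cp(Y)\le\cp(\mu_E)$.
\end{proof}

For reflection groups, the bound of \cite{BC} was of order $\log^2N$ in dimension $N$. In the irreducible case we now get the asymptotically optimal constant.

\begin{corollary}\label{cor:four}
Let $N\ge3$, and let $\mu$ be an isotropic log-concave measure on $\R^N$ invariant under a finite irreducible reflection group. Then
$$\cp(\mu)\le4+C\frac{\log\log N}{\log N}.$$
For the uniform measure on the isotropic regular simplex, $\cp(\mu)\to4$ as $N\to\infty$.
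\end{corollary}

\begin{proof}
We may assume $N\ge9$. By Coxeter's classification the group has type $A_N$, $B_N$ or $D_N$. In suitable orthonormal coordinates, Theorem~\ref{th:exch} applies with $d=1$. Type $A_N$ is case (i) with $n=N+1$, and the other two are case (ii) with $n=N$. We have $\var(Y_1)\le1$, so $\cp(Y_1)\le4$ by Lemma~\ref{lem:line} in the Appendix.

For the simplex, $Y_1$ converges in law to a centered exponential variable of variance $1$, whose Poincar\'e constant is $4$. Lower semicontinuity of $\cp$ gives the last claim.
\end{proof}

For instance, the first nonzero Neumann eigenvalue of the simplex $\{x\in\R_+^n:\sum x_i=1\}$ is $(1+o(1))\,n^2/4$. Similarly, by Theorem~\ref{th:exch} and Corollary~\ref{cor:tv}, the Poincar\'e constant of the isotropic $\ell_p^n$ ball tends, for fixed $p\in[1,\infty)$, to that of the density proportional to $e^{-|t|^p}$, rescaled to variance $1$. For the cross-polytope the limit is $2$.

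\section{The case of conservative spin systems}\label{sec:spin}

Let $\mu$ have a log-concave density on $\R^d$, and let $m$ be an interior point of its support. As in \cite{BC}, denote by $\mu^{n|m}$ the measure $\mu^{\otimes n}$ conditioned on $\sum x_i=nm$. Let $\mu_m$ be the exponential tilt of $\mu$ with mean $m$.

For $d=1$, the gap of $\mu^{n|m}$ was determined in \cite{BC} up to a factor $\log^2n$. Barthe and Milman \cite{BM} compared it with the gap of $\mu_m$, with a loss independent of $n$, when the potential or its derivative is Lipschitz. The two gaps turn out to be asymptotically equal.

\begin{corollary}\label{cor:spin}
There is $n_d$ such that for all $n\ge n_d$ and all $\mu$ and $m$ as above,
$$\left|\frac{\cp(\mu^{n|m})}{\cp(\mu_m)}-1\right|\le C_d\frac{\log\log n}{\log n}.$$
\end{corollary}

\begin{proof}
Let $Y$ have law $\mu^{n|m}$ and let $p$ be the density of $\mu_m$. Tilting does not change the conditioned measure. So the density of $(Y_1,\dots,Y_{n-1})$ with respect to $\mu_m^{\otimes(n-1)}$ is
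$$\frac{p(nm-y_1-\dots-y_{n-1})}{p^{*n}(nm)}\le C_d\,n^{d/2}.$$
Here we used that the maximum of a log-concave density on $\R^d$ and its value at the barycenter are both within a factor $C_d$ of $(\det\cov)^{-1/2}$. We now argue as in \cite{Cs}. By superadditivity, the relative entropy of $Y_1$ with respect to $\mu_m$ is at most $C_d\log n/n$. By Pinsker's inequality, the two laws are within $n^{-1/3}$ in total variation for large $n$. Both are log-concave, so Corollary~\ref{cor:tv} applies in both directions. Theorem~\ref{th:exch} finishes the proof.
\end{proof}

Take for example $d\mu=\frac12e^{-|t|}dt$, for which \cite{BM} shows that $\cp(\mu^{n|m})$ has order $1+m^2$. The density of $\mu_m$ is proportional to $e^{-|t|+at}$ with $m=2a/(1-a^2)$, and its Poincar\'e constant is $4/(1-|a|)^2$. Hence, uniformly in $m\in\R$,
$$\cp(\mu^{n|m})=(1+o(1))\big(1+|m|+\sqrt{1+m^2}\big)^2 .$$

\section{Spectral gap of unitarily invariant measures}\label{sec:mat}

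We consider $N\times N$ matrices with real ($\beta=1$) or complex ($\beta=2$) entries and the Hilbert--Schmidt norm. In the real case, unitary means orthogonal. There are two settings.
\begin{itemize}
\item[(H)] $E_N$ is the space of traceless self-adjoint matrices, with the action $M\mapsto PMP^*$ of unitary matrices. We put $\widehat M=M$ and $n=N$.
\item[(S)] $E_N$ is the space of all matrices, with the action $M\mapsto PMP'$ of pairs of unitary matrices. We put $\widehat M=\left(\begin{smallmatrix}0&M\\M^*&0\end{smallmatrix}\right)$ and $n=2N$.
\end{itemize}
The \emph{spectral law} of a random $M$ is the expected empirical distribution of the $n$ eigenvalues of $\widehat M$. In case (S), these eigenvalues are the singular values of $M$ and their opposites.

\begin{theorem}\label{th:mat}
Fix $\beta$ and one of the two settings. Let $M_N$ be isotropic, log-concave and unitarily invariant in $E_N$. Assume that the spectral laws of the $M_N$, rescaled to variance $1$, converge weakly to $\sigma$. Then $\sigma$ is compactly supported and has no atoms, and
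$$\lim_{N\to\infty}\cp(M_N)=\cf(\sigma).$$
\end{theorem}

The convergence assumption always holds along a subsequence, and the theorem applies along it. For the unit balls of the Schatten classes, $\sigma$ is a rescaled Ullman law \cite{KPT}. For the operator norm it is an arcsine law. In that case, testing \eqref{free} on combinations of $x$ and $x^3$ gives $\cf(\sigma)\ge(5+\sqrt{17})/8>1$, so linear functions are not asymptotically extremal.

From now on we work with $M=(N/\dim E_N)^{1/2}M_N$, whose spectral law has variance $1$. Since $N/\dim E_N\sim2/(\beta n)$, we must prove that
\begin{equation}\label{goal}
\frac{\beta n}2\,\cp(M)\longrightarrow\cf(\sigma).
\end{equation}
Let $Q_M:[0,1]\to\R$ be the quantile function of the empirical eigenvalue distribution of $\widehat M$, and let $Q$ be that of $\sigma$. A single outlying eigenvalue could change the gap without affecting $\sigma$. The next lemma excludes this.

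\begin{lemma}\label{lem:spec}
The function $Q$ is strictly increasing and satisfies $|Q(s)-Q(t)|\le C|s-t|^{1/2}$. Moreover $\|Q_M-Q\|_\infty\to0$ in $L^p$ for every finite $p$.
\end{lemma}

\begin{proof}
Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $M$ in case (H) and its singular values in case (S), and put $z_i=\dE\lambda_i$. Each $\lambda_i$ is a $1$-Lipschitz function of $M$, and $\cp(M)\le C\log N/N$ by \eqref{log}. By exponential concentration,
\begin{equation}\label{rigid}
\max_i|\lambda_i-z_i|\to0\quad\text{in every }L^p,\ p<\infty.
\end{equation}

The ordered vector $\lambda$ has density
$$p(\lambda)=e^{-\Psi(\lambda)}\prod_{i<j}(\lambda_j-\lambda_i)^\beta,$$
where $\Psi$ is convex and invariant under permutations. In case (H) this is a density on the hyperplane $\sum\lambda_i=0$. In case (S), the symmetric log-concave factor $\prod_{i<j}(\lambda_i+\lambda_j)^\beta\prod_i\lambda_i^{\beta-1}$ on $\R_+^N$ is included in $e^{-\Psi}$.

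Let $B$ be a block of $m$ consecutive indices, and let $\bar\lambda_B$ be the average of $\lambda$ over $B$. Let $T$ replace $\lambda_i$ by $(\lambda_i+\bar\lambda_B)/2$ for $i\in B$. This linear map preserves the ordering and has determinant $2^{1-m}$. So $\dE[p(T\lambda)/p(\lambda)]\le2^{m-1}$. Also $\Psi(T\lambda)\le\Psi(\lambda)$, since $T\lambda$ is an average of permutations of $\lambda$.

For $i\in B$ and $j\notin B$, put $a_{ij}=|\lambda_i-\lambda_j|$ and $b_j=|\bar\lambda_B-\lambda_j|$. The map $T$ halves the distances within $B$ and turns $a_{ij}$ into $(a_{ij}+b_j)/2$. Write
$$\log\frac{a+b}{2a}=\Theta(a,b)+\frac12\log\frac ba,\qquad\Theta(a,b):=\log\frac{a+b}{2\sqrt{ab}}\ge\frac{(a-b)^2}{8\max(a,b)^2}.$$
Since $b_j$ is the average of the $a_{ij}$, we have $\sum_{i\in B}\log(b_j/a_{ij})\ge0$. Jensen's inequality therefore gives
\begin{equation}\label{block}
\dE\sum_{i\in B,\,j\notin B}\Theta(a_{ij},b_j)\le\Big(\binom m2+\frac{m-1}\beta\Big)\log2\le m^2 .
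\end{equation}

Let $D=\lambda_N-\lambda_1$ and $v_B=\frac1m\sum_{i\in B}(\lambda_i-\bar\lambda_B)^2$. For $m\le N/2$, \eqref{block} yields $\dE[v_B/D^2]\le16m/N$, and so $\dE\sqrt{v_B}\le4\|D\|_2\sqrt{m/N}$. If $B'$ is one of the two halves of $B$, then $|\bar\lambda_{B'}-\bar\lambda_B|\le\sqrt{3v_B}$. Halving repeatedly down to single indices, we get
\begin{equation}\label{holder}
|z_i-z_j|\le C\|D\|_2\sqrt{|i-j|/N}\qquad\text{for all }i,j.
\end{equation}
Since $\sum z_i^2\le N$, there are indices with $|z_i|\le\eta^{-1/2}$ among both the first and the last $\lceil\eta N\rceil$. By \eqref{rigid} and \eqref{holder},
$$\|D\|_2\le2\eta^{-1/2}+C\sqrt\eta\,\|D\|_2+o(1).$$
Choosing $\eta$ small shows that $\|D\|_2$ and all the $|z_i|$ are at most $C$ for large $N$. By the Arzel\`a--Ascoli argument, the step functions $t\mapsto z_{\lceil Nt\rceil}$ converge uniformly to a $\frac12$-H\"older function $R$, which is determined by $\sigma$ and satisfies $\int R^2=1$.

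In case (H), $Q=R$ and $\int R=0$. In case (S), apply the same change of variables argument to $\lambda_1\mapsto\lambda_1/2$. This does not decrease the density of $M$ at $\mathrm{diag}(\lambda)$, which is even and log-concave in $\lambda_1$. It multiplies each $\lambda_j^2-\lambda_1^2$ by at least $1+3\lambda_1^2/(4\lambda_N^2)$. We obtain
$$(N-1)\,\dE\log\big(1+3\lambda_1^2/(4\lambda_N^2)\big)\le\log2 .$$
Hence $R(0)=0$, and $Q(t)=\mathrm{sign}(2t-1)R(|2t-1|)$ is again $\frac12$-H\"older. In both cases $R$ is not constant, and the convergence of $Q_M$ follows from \eqref{rigid}.

Finally, suppose that $R$ is constant on $[s_0,s_1]$ with $s_0<s_1$. Assume that $R(1)>R(s_1)$; the case $R(0)<R(s_0)$ is symmetric. Take $B=\{i>N(s_0+s_1)/2\}$. With probability tending to $1$, all the $b_j$ stay away from $0$, while $a_{ij}=o(1)$ for a positive proportion of the $N^2$ pairs. For those pairs $\Theta(a_{ij},b_j)\to\infty$, which contradicts \eqref{block}.
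\end{proof}

Suppose that $\widehat M$ has simple eigenvalues $\xi_1<\dots<\xi_n$, as is almost surely the case. Let $\sum'$ denote summation over the ordered pairs with $\xi_a\ne\xi_b$ in case (H), and with $\xi_a\ne\pm\xi_b$ in case (S). Let $\kappa(M)$ be the best constant in
\begin{equation}\label{discrete}
\frac1n\sum_au_a^2\le\frac{\kappa(M)}{n^2}{\sum_{a,b}}'\Big(\frac{u_a-u_b}{\xi_a-\xi_b}\Big)^2\qquad\text{whenever }\sum_au_a=0 .
\end{equation}

\begin{lemma}\label{lem:usc}
Let $A_N\in E_N$ be deterministic matrices such that $\widehat A_N$ has simple eigenvalues and $\|Q_{A_N}-Q\|_\infty\to0$. Then $\limsup\kappa(A_N)\le\cf(\sigma)$.
\end{lemma}

\begin{proof}
Pass to a subsequence along which $1/\kappa(A_N)\to e<\infty$. We must show that $1\le\cf(\sigma)\,e$. View the extremal vectors as step functions $u_N$ on $[0,1]$ with mean $0$ and $\|u_N\|_2=1$. We may assume that $u_N\to u$ weakly in $L^2$. For $\eta>0$ let
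$$k_\eta(s,t)=\frac1{(Q(s)-Q(t))^2+\eta},\qquad q_\eta(w)=\iint(w(s)-w(t))^2k_\eta(s,t)\,ds\,dt .$$
The kernel $k_\eta$ is bounded, and $\sum'$ omits at most two pairs in each row. So uniform convergence of $Q_{A_N}$ gives $\limsup q_\eta(u_N)\le e$. Expand $q_\eta(u+(u_N-u))$ and use that the integral operator with kernel $k_\eta$ is compact. This gives
$$e\ge q_\eta(u)+2\big(1-\|u\|_2^2\big)\min_s\int_0^1k_\eta(s,t)\,dt .$$
By Lemma~\ref{lem:spec}, $k_\eta(s,t)\ge1/(C|s-t|+\eta)$, so the minimum tends to infinity as $\eta\to0$. Hence $\|u\|_2=1$. The function $g=u\circ Q^{-1}$ then satisfies
$$\var_\sigma(g)=1,\qquad\mathcal E(g):=\iint g[x,y]^2d\sigma\,d\sigma\le e .$$

It remains to extend \eqref{free} to $g$. Cut the support of $\sigma$ into consecutive intervals $I_1,\dots,I_m$ of mass $1/m$, with midpoints $t_k$. Let $g_m(t_k)$ be the $\sigma$-average of $g$ on $I_k$. Extend $g_m$ affinely between the $t_k$ and by constants outside $[t_1,t_m]$. The maps $g\mapsto g_m$ are uniformly bounded on $L^2(\sigma)$ and converge to the identity on continuous functions. Hence $g_m\to g$ in $L^2(\sigma)$.

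For $k\ne l$ we have $|x-y|\le2|t_k-t_l|$ on $I_k\times I_l$, so
$$g_m[t_k,t_l]^2\le4m^2\iint_{I_k\times I_l}g[x,y]^2d\sigma\,d\sigma .$$
Since $g_m$ is piecewise affine, its divided difference on any $I_k\times I_l$ is bounded in absolute value by the largest $|g_m[t_{k'},t_{l'}]|$ with $|k'-k|\le1$, $|l'-l|\le1$ and $k'\ne l'$. Thus $\mathcal E(g_m)\le36\,\mathcal E(g)$. By Mazur's lemma, convex combinations of the $g_m$ converge to $g$ in the norm $(\|\cdot\|_{L^2(\sigma)}^2+\mathcal E)^{1/2}$.

These combinations are Lipschitz. A Lipschitz function is a uniform limit of polynomials with uniformly bounded derivatives on the support of $\sigma$. As $\sigma$ has no atoms, the energies of these polynomials converge by dominated convergence. So \eqref{free} holds for $g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mat}]
We begin with a formula. For a polynomial $g$, the derivative of $g(\widehat M)$ in the direction $H\in E_N$ has entries $g[\xi_a,\xi_b]\widehat H_{ab}$ in an eigenbasis of $\widehat M$. Let $M$ be real and diagonal, with $\widehat M$ having simple eigenvalues. In case (S) the eigenvectors are then $(e_i,\pm e_i)/\sqrt2$. Summing over an orthonormal basis of the matrices in $E_N$ with zero diagonal, we find in both settings
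\begin{equation}\label{deriv}
\sum_H\big\|\partial_H\,g(\widehat M)\big\|^2=\frac\beta2{\sum_{a,b}}'g[\xi_a,\xi_b]^2 .
\end{equation}
These directions are tangent to the orbit of $M$, and their span has codimension at most $2N$.

\emph{Lower bound.} Apply the Poincar\'e inequality to the map $U(M)=g(\widehat M)$. By invariance, $\dE U$ is a multiple of the identity. (In case (S) it is block diagonal, with two scalar blocks of equal trace.) By Lemma~\ref{lem:spec} and \eqref{deriv},
$$\var(U)=n\big(\var_\sigma(g)+o(1)\big),\qquad\dE\|DU\|^2=\frac{\beta n^2}2\big(\mathcal E(g)+o(1)\big).$$
Taking the supremum over $g$ gives $\liminf\frac{\beta n}2\cp(M)\ge\cf(\sigma)$.

\emph{Upper bound.} Let $G$ be generated by the given action and by complex conjugation. It preserves the law of $M$, whose density depends only on $\lambda$, and it fixes no nonzero matrix of $E_N$. Let $U:E_N\to E_N$ be bounded, Lipschitz and equivariant.

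Take $M$ as in \eqref{deriv}. It is fixed by complex conjugation and by conjugation with diagonal sign matrices, so $U(M)$ is real and diagonal as well. Hence $\widehat{U(M)}=g(\widehat M)$ for an interpolating polynomial $g$, odd in case (S), and $\sum_ag(\xi_a)=0$. By equivariance, the same identity holds on the whole orbit of $M$. The map $M\mapsto\widehat M$ is a multiple of an isometry. So \eqref{discrete} and \eqref{deriv} give, almost everywhere on $E_N$,
$$|U(M)|^2\le\frac{2\kappa(M)}{\beta n}\,\|DU(M)\|^2 .$$
By Lemma~\ref{lem:spec}, there are $\delta_N\to0$ such that the event $\|Q_M-Q\|_\infty\le\delta_N$ has probability at least $1-\delta_N$. By Lemma~\ref{lem:usc}, $\kappa(M)\le\cf(\sigma)+o(1)$ uniformly on this event. Thus \eqref{hyp} holds with $K=\frac2{\beta n}(\cf(\sigma)+o(1))$ and $\delta=\delta_N$. Theorem~\ref{th:red} gives the upper bound in \eqref{goal}.
\end{proof}

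\appendix
\section*{Appendix: An observation concerning measures on the line}

We include a proof of the following estimate for lack of a convenient reference. Equality holds for exponential laws.

\begin{lemma}\label{lem:line}
Every real log-concave random variable $X$ satisfies $\cp(X)\le4\var(X)$.
\end{lemma}

\begin{proof}
Assume $\var(X)=1$, and let $J(u)$ be the density at the quantile of order $u$. We claim that $J(u)\ge u(1-u)$. By concavity there are $a,b\ge0$ with $J(v)\le a(1-v)+bv$ for all $v$, with equality at $v=u$. The formula
$$\var(X)=\int_0^1\!\!\int_0^1\frac{\min(v,w)-vw}{J(v)J(w)}\,dv\,dw$$
shows that the variance decreases when $J$ is replaced by this affine function, which corresponds to a truncated exponential law. With $y=\frac12\log(a/b)$, we get
$$1\ge\frac{1-y^2/\sinh^2y}{(a-b)^2}\ge\frac{\tanh^2(y/2)}{(a-b)^2}=\frac1{(\sqrt a+\sqrt b)^4},$$
because $|\sinh y|\ge|y|\cosh(y/2)$. The cases $a=b$ and $ab=0$ follow by slightly increasing $a$ and $b$. By the Cauchy--Schwarz inequality,
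$$\frac{J(u)}{u(1-u)}=\frac au+\frac b{1-u}\ge(\sqrt a+\sqrt b)^2\ge1,$$
which is the claim.

The function $u(1-u)$ corresponds to the logistic law, so $X$ is a $1$-Lipschitz image of that law. Its Poincar\'e constant is known to be $4$. For the upper bound, note that $\sinh(x/2)$ solves $f''-\tanh(x/2)f'=-f/4$ and has constant sign on each half-line. This gives Hardy's inequality with constant $4$ for functions vanishing at $0$.
\end{proof}

\end{document}
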